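# How many overlapping windows can the distance correlation $t$-test use?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Székely and Rizzo proposed to test the independence of two time series of length $N$ by cutting out $n$ windows of length $p$ and treating them as a sample in their high dimensional $t$-test. We determine how large $n$ can be as $p\to\infty$. For iid series with finite eighth moments and distinct starting points, the $t$ approximation holds if and only if a weighted, normalized count of repeated differences between the starting points tends to zero. Consequently, if $M=N-p+1\to\infty$, suitable distinct starting points exist if and only if
$$n\le(1+o(1))\sqrt M+o(M/\sqrt p).$$
Uniformly random starting points can fail much earlier: the size can tend to one once $n$ is of larger order than $\sqrt M+M/p$. A stratified choice is valid whenever $n=o(M/\sqrt p)$. It remains valid for nonlinear series with eight moments and geometrically decaying dependence, provided $\log N=O(\log p)$. For jointly Gaussian white noises and $N\ge p\log p$, it attains the minimax rate for detecting cross-correlation at lags up to $p/2$.

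*AMS subject classifications:* primary 62G10; secondary 62M10, 62H20, 11B13.

*Keywords:* distance correlation, high dimension, time series, overlapping windows, Sidon set.

## 1. Introduction

A time series is usually observed only once, whereas most tests of independence require replications. One way to manufacture replications is to cut windows
$$\mathbf X_i=(x_{t_i},\dots,x_{t_i+p-1}),\qquad \mathbf Y_i=(y_{t_i},\dots,y_{t_i+p-1}),\qquad i=1,\dots,n,$$
from two records $x_1,\dots,x_N$ and $y_1,\dots,y_N$. More windows promise more power, but beyond $N/p$ they must overlap. We ask how many windows can be taken, and where they should start, if the distance correlation $t$-test is to keep its null distribution.

### 1.1. Overview and background

Székely and Rizzo [15] introduced a statistic $\mathcal T_n$ with a Student $t$ limit for independent observations of growing dimension. Their Proposition 3 applies it to windows with uniformly random starts, and imposes no bound on $n$. The justification is that the windows are exchangeable, hence conditionally iid. However, $\mathbf X_i$ and $\mathbf Y_i$ share a start, so they need not be conditionally independent of each other. The simulations in [15, Example 3] show a loss of size control when $np$ is large compared with $N$, and no theory is given for this.

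The limit theory of $\mathcal T_n$ has since been developed by Zhu, Zhang, Yao and Shao [18], Gao, Fan, Lv and Shao [7], and Han and Shen [9]. These results concern independent observations and do not cover overlapping windows. Work on distance and kernel tests for time series uses other limit laws or other calibrations; see Davis et al. [4], Betken, Dehling and Kroll [2], Shen et al. [13], and Ghoshal and Shao [8]. We know of no earlier condition for the validity of the window method when the windows overlap.

For iid series, validity turns out to depend on the arithmetic of the starts. Windows may share almost all of their coordinates, provided that few differences $t_j-t_i$ are repeated. Theorem 1 gives the exact criterion, for bounded or growing $n$. Theorem 2 deduces the largest possible number of distinct windows. When $N/p\to\infty$ the condition is $n=o(N/\sqrt p)$, which allows almost $\sqrt p$ times the number of disjoint windows. Theorems 3 and 4 show that uniform sampling can fall well short of this limit, while stratified sampling reaches it under serial dependence. Theorem 5 shows, in a Gaussian model, that the additional windows yield the minimax detection rate.

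Several tools are borrowed. The linearization of distances by inner products comes from [15,18,7]. The counting argument of Lemma 1 adapts the Erdős–Turán bound [6] for Sidon sets, and the matching sets are Singer's [14]. The use of distinct differences to suppress interference goes back to Babcock [1].

### 1.2. Preliminaries and notation

The series are real valued, and $M=N-p+1$. A *design* is a list of starts $t_1,\dots,t_n\in\{1,\dots,M\}$ with $n\ge4$. Random designs are always independent of the series. Limits are taken as $p\to\infty$, and $N$, $n$ and the design may depend on $p$.

An *edge* is an unordered pair $e=\{i,j\}$ of different indices. Its *length* is $|t_i-t_j|$ and its *left end* is $\min(t_i,t_j)$. Put
$$n_2=\binom n2,\qquad \nu=\frac{n(n-3)}2,\qquad a_e=|\mathbf X_i-\mathbf X_j|,\qquad b_e=|\mathbf Y_i-\mathbf Y_j|.$$
We regard $a$ and $b$ as vectors in $\mathbb R^{n_2}$. The Euclidean, Frobenius and operator norms are $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_{op}$.

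Section 2 defines the statistic and the energy of a design. Section 3 treats iid series, and Section 4 treats serial dependence and power. Section 5 is a summary. The proofs are in the Appendix.

## 2. Definitions and motivation

### 2.1. The test

Let $P$ be the orthogonal projection of $\mathbb R^{n_2}$ onto the $n$-dimensional space of vectors of the form $(u_i+u_j)_{\{i,j\}}$. Then $\Pi=I-P$ has rank $\nu$ and is the $\mathcal U$-centering of [16]. The statistics of [15] can be written
$$\mathcal R_n^*=\frac{\langle\Pi a,\Pi b\rangle}{|\Pi a|\,|\Pi b|},\qquad \mathcal T_n=\sqrt{\nu-1}\,\frac{\mathcal R_n^*}{\sqrt{1-(\mathcal R_n^*)^2}}.$$
Here $\mathcal R_n^*=0$ if its denominator vanishes, and $\mathcal T_n=\pm\infty$ if $\mathcal R_n^*=\pm1$.

Fix $\alpha\in(0,1/2)$. The test rejects when $\mathcal T_n$ exceeds the $1-\alpha$ quantile of Student's law with $\nu-1$ degrees of freedom. Its *size* is its rejection probability for the independent series under consideration.

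**Definition 1.** The *$t$ approximation holds* if the Kolmogorov distance between the law of $\mathcal T_n$ and Student's law with $\nu-1$ degrees of freedom tends to zero.

### 2.2. Motivation

For a standardized series, $\Pi a$ is close to a multiple of $\Pi C$, where $C_e=\langle\mathbf X_i,\mathbf X_j\rangle/\sqrt p$. Each $C_e$ is a scaled sample autocovariance, and its lag is the length of $e$. For iid series, different lags are uncorrelated even when they are computed from the same data.

More precisely, let $\omega(h)=(1-|h|/p)_+$. If the series is iid and the starts are distinct, then $C$ has covariance matrix
$$K_{ef}=\begin{cases}\omega(h),&\text{if $e,f$ have equal lengths and their left ends differ by $h$},\\0,&\text{if their lengths differ.}\end{cases}$$
Independent windows would give $K=I$. The following quantity measures the discrepancy.

**Definition 2.** For distinct starts and $h\ge1$, let $r(h)$ be the number of edges of length $h$. The *energy* of the design is
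$$\mathcal E=\frac1{n_2}\sum_{h=1}^{p-1}\omega(h)^2\,r(h)\{r(h)-1\}.$$

Exactly $\binom{r(h)}2$ pairs of starts remain pairs of starts after a shift by $h$. Hence
$$s^2:=\|K\|_F^2=n_2(1+\mathcal E).\tag{2.1}$$
The energy vanishes if the starts form a *Sidon set* (or Golomb ruler), that is, if all lengths are different.

**Definition 3.** Let $L=\lfloor M/(2n)\rfloor\ge1$. The *stratified design* is $t_i=2L(i-1)+U_i$, where the $U_i$ are independent and uniform on $\{1,\dots,L\}$.

## 3. The largest number of windows

Throughout this section, $x$ and $y$ are independent iid sequences. Their laws are fixed, possibly different, and have positive variances and finite eighth moments.

**Theorem 1.** *For every sequence of nonrandom designs with distinct starts, the following hold.*

(i) *The $t$ approximation holds if and only if $\mathcal E\to0$.*

(ii) *If $n\to\infty$, the lower limit of the size is at least $\alpha$, and the size tends to $\alpha$ if and only if $\mathcal E\to0$.*

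(iii) *If $\mathcal E\to\infty$, then $\mathcal T_n/\sqrt{1+\mathcal E}$ is asymptotically standard normal, and the size tends to $1/2$.*

The proof is in Appendix A.3. The next inequality shows that a large design cannot have small energy.

**Lemma 1.** *For distinct starts and every integer $1\le H\le p$,*
$$\frac{n^2}{M+H}\le1+\frac nH+n\sqrt{\frac{2\mathcal E}H}.$$

**Theorem 2.** *Let $M\to\infty$, and consider the condition*
$$(n-\sqrt M)_+=o\big(\sqrt M+M/\sqrt p\big).\tag{3.1}$$

(i) *If (3.1) holds, there are designs with $n$ distinct starts for which the $t$ approximation holds.*

(ii) *If (3.1) fails, the upper limit of the size exceeds $\alpha$ for every sequence of designs with $n$ distinct starts, random or not.*

(iii) *If $n/(\sqrt M+M/\sqrt p)\to\infty$, the size tends to $1/2$ for every such sequence.*

See Appendix A.4 for both proofs. There are two regimes. If $M=O(p)$, the threshold is $n\sim\sqrt M$, with sharp constant one. If $M/p\to\infty$, the condition is $n=o(M/\sqrt p)$.

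**Example 1.** The starts $1,2,5,7$ form a Sidon set. Thus a record of length $p+6$ supplies four windows for which $\mathcal T_4$ has the same Cauchy limit as for four independent windows. The starts $1,2,3,4$ do not give this limit.

**Example 2.** For equally spaced starts with spacing $\ell$, we have $\mathcal E\ge\omega(\ell)^2$, and $\mathcal E\le2\omega(\ell)^2$ when $\ell\ge p/2$. The $t$ approximation therefore holds if and only if $\ell\ge(1-o(1))p$. Equal spacing permits essentially no overlap.

**Remark 1.** Permuting the windows does not repair the failure in Theorem 2(iii). The range of $\Pi$ is the irreducible representation of the symmetric group indexed by $(n-2,2)$. By Schur's lemma, the average of $(\mathcal R_n^*)^2$ over relabelings of the $\mathbf Y_i$ is at most $1/\nu$. When $\mathcal R_n^*>0$, the permutation $p$-value is therefore at most $1/\{\nu(\mathcal R_n^*)^2\}$. By Theorem 1(iii), the permutation test rejects with probability at least $1/2-o(1)$.

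## 4. Application to serially dependent series

### 4.1. Uniform and stratified starts

Proposition 3 of [15] does not specify whether the starts are drawn with replacement. We treat both readings.

**Theorem 3.** *Let $x,y$ be independent copies of a fixed stationary $m$-dependent sequence, $m\ge0$, with positive variance and finite eighth moment. Draw the starts uniformly from $\{1,\dots,M\}$. Suppose that either*

(a) *they are drawn with replacement, or*

(b) *they are drawn without replacement, and some autocorrelation at a positive lag is nonzero.*

*If $M\to\infty$ and $n/(\sqrt M+M/p)\to\infty$, then $\mathcal T_n\to+\infty$ in probability, and the size tends to one.*

The cause is that nearly coincident starts produce unusual distances in the same entries of $a$ and $b$. For $M\ge p^2$, uniform sampling thus cannot exceed the order of the number of disjoint windows for these series. The proof is in Appendix A.5.

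**Remark 2.** White noise can hide this defect. For iid series and sampling without replacement, the count (A.5) below gives $E\mathcal E\to0$ whenever $M\to\infty$ and $n=o(\sqrt M+M/\sqrt p)$. The $t$ approximation then holds by Theorem 1.

Call $x$ *geometrically dependent* if $x_t=G(\varepsilon_t,\varepsilon_{t-1},\dots)$ for an iid sequence $\varepsilon$, its variance is positive, $Ex_0^8<\infty$, and
$$\big\|x_0-E(x_0\mid\varepsilon_0,\dots,\varepsilon_{-m})\big\|_{L^8}=O(\rho^m)\quad\text{for some }0<\rho<1.$$
This is a form of the geometric moment contraction of Wu and Shao [17]. It allows nonlinear $G$, and it includes causal ARMA series whose innovations have eight moments.

**Theorem 4.** *Let $x,y$ be fixed, independent, geometrically dependent series. If $\log N=O(\log p)$ and $n=o(M/\sqrt p)$, then the $t$ approximation holds for the stratified design.*

No prewhitening or variance estimation is needed. By Theorem 2, the range of $n$ cannot be enlarged when $M/p\to\infty$. See Appendix A.6 for the proof.

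### 4.2. Power

For $0<\Delta\le1$, let $\mathcal G(\Delta)$ be the class of jointly stationary Gaussian pairs $(x,y)$ in which each series is iid standard normal and the cross-correlation $\theta(h)=Ex_ty_{t+h}$ satisfies
$$\theta(h)=0\ \text{ for }|h|>p/2,\qquad\sum_h\theta(h)^2\ge\Delta.$$

**Theorem 5.** *Let $N\ge p\log p$.*

(i) *If $n=o(M/\sqrt p)$ and $n\Delta\to\infty$, the test with the stratified design has size tending to $\alpha$ and power tending to one uniformly on $\mathcal G(\Delta)$. Such $n$ exists whenever $\Delta N/\sqrt p\to\infty$.*

(ii) *If $\Delta N/\sqrt p\to0$, every test based on the complete records, with size at most $\alpha+o(1)$ at $\theta=0$, has infimum power at most $\alpha+o(1)$ on $\mathcal G(\Delta)$.*

The rate $\sqrt p/N$ is familiar from Hong's cross-correlation test [10]. Part (ii) is a standard second moment argument [11]; see [3] for a related Toeplitz problem. The new point is that the window test reaches this rate with its original critical value. Rescaling $\mathcal T_n$ to accommodate still more windows cannot improve the rate. The proof is in Appendix A.7.

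## 5. Summary

For iid series with eight moments and distinct starts, the $t$ approximation is equivalent to vanishing energy. As $M\to\infty$, it is attainable exactly when $n\le(1+o(1))\sqrt M+o(M/\sqrt p)$. Uniform sampling can break down beyond order $\sqrt M+M/p$. Stratified sampling is valid for $n=o(M/\sqrt p)$ under the assumptions of Theorem 4, and is rate optimal in the Gaussian model of Theorem 5. The results are asymptotic, and we do not claim that eight moments are necessary.

## Appendix. Proofs of statements

### A.1. Moment and counting bounds

The statistic is unchanged when either series is shifted or rescaled. In A.1–A.5, each series is stationary and $m$-dependent, with mean zero and variance one. Its eighth moment and the absolute sum of its autocovariances $\gamma(h)$ are bounded uniformly in $p$. Either $m$ is fixed or $m=\lceil\log^2p\rceil$. The symbol $\lesssim$ hides a constant times a fixed power of $m+1$, whereas $O(\cdot)$ hides only a constant.

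An edge is *long* if its length exceeds $2m$. Two starts are *near* if they differ by at most $2p$. A window is independent of any collection of windows whose starts are not near its own. Let $S$ be the number of ordered pairs $(i,j)$, including $i=j$, with $|t_i-t_j|\le p/2$.

We use the following *doubling bound*. In any finite list of integers, the number of ordered pairs within distance $4p$ is at most a constant times the number within distance $p/2$, diagonal pairs included. Indeed, if $k_c$ are the counts in consecutive cells of length $p/2$, then $\sum_ck_ck_{c+j}\le\sum_ck_c^2$ for each $j$.

For a random vector $\xi$, write $\Gamma(\xi)=E\xi\xi^\top$, with the design held fixed. If $\xi,\eta$ are independent and $O$ is an orthogonal projection, then
$$E\langle\xi,O\eta\rangle^2=\operatorname{tr}\{\Gamma(\xi)O\Gamma(\eta)O\}\le\|\Gamma(\xi)O\|_F\|\Gamma(\eta)O\|_F.\tag{A.1}$$

**Lemma 2.** *For any design, with repetitions allowed, we can write*
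$$-\sqrt2\,a_e=u_i+u_j+C_e+R^x_e,\qquad R^x_e=R(\mathbf X_i,\mathbf X_j),\qquad e=\{i,j\},$$
*where $E(u_i+\sqrt p)^2\lesssim1$, $R$ is symmetric, and $ER(z,\mathbf X_1)=0$ for every $z$. On long edges the following hold.*

(i) *$EC_e=0$. If $e=\{i,j\}$ and $f=\{i',j'\}$, with $t_i<t_j$ and $t_{i'}<t_{j'}$, then*
$$K^x_{ef}:=EC_eC_f=\sum_h\omega(h)\,\gamma(t_{i'}-t_i+h)\,\gamma(t_{j'}-t_j+h).$$
*This is $O(1)$. It vanishes unless the lengths differ by at most $2m$ and the left ends are near.*

(ii) *Every joint fourth cumulant of the $C_e$ is $\lesssim1/p$ in absolute value.*

(iii) *$E(R^x_e)^2\lesssim1/p$, and the restriction of $R^x$ to long edges satisfies $\|\Gamma(R^x)\|_F\lesssim S/p$.*

**Proof.** For $d,d'>2m$,
$$Ex_ux_{u+d}x_vx_{v+d'}=\gamma(v-u)\,\gamma(v+d'-u-d).\tag{A.2}$$
To see this, let $u\le v$. If $v-u>m$, then $x_u$ is independent of the other factors and both sides vanish. Otherwise $(x_u,x_v)$ is independent of $(x_{u+d},x_{v+d'})$. Summing (A.2) gives (i).

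For (ii), expand each $C_e$ into its $p$ summands. A cumulant vanishes if its arguments split into two independent groups. Each summand has a time index within distance $m$ of the indices of only $O(m+1)$ summands of any given $C_f$. Thus $O(p(m+1)^3)$ terms remain, and each is $O(p^{-2})$.

For a long edge, $a_e^2-2p$ is a sum of $p$ centered terms. The same count gives $E(a_e^2-2p)^4\lesssim p^2$, and this also holds for two independent windows. Since $|\sqrt{1+z}-1-z/2|\le z^2/2$ for $z\ge-1$,
$$-\sqrt2\,a_e=-2\sqrt p-\frac{|\mathbf X_i|^2-p}{2\sqrt p}-\frac{|\mathbf X_j|^2-p}{2\sqrt p}+C_e+g(\mathbf X_i,\mathbf X_j),$$
with $|g|\le p^{-3/2}(a_e^2-2p)^2$. Hence $Eg^2\lesssim1/p$ on long edges and for independent windows. Let $R$ be $g$ doubly centered under the law of two independent windows, and absorb the additive terms into the $u_i$. This gives the decomposition and the moment bounds.

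Finally, $ER^x_eR^x_f=0$ if one of the four starts is near none of the other three. Otherwise the four starts split into two pairs, each within distance $4p$. By doubling there are $O(S^2)$ such quadruples, which proves (iii). $\square$

Write $D$, $R^y$ and $K^y$ for the corresponding objects of the series $y$. Then
$$-\sqrt2\,\Pi a=\Pi(C+R^x),\qquad-\sqrt2\,\Pi b=\Pi(D+R^y).\tag{A.3}$$

Let $K_d$ be the block of $K$ indexed by the edges of length $d$. Let $\Lambda_d$ be the number of its nonzero entries, and put $\Lambda=\sum_d\Lambda_d$.

**Lemma 3.** *For distinct starts,*
$$s^2\le n\,n_2,\qquad\Lambda_d=O(\|K_d\|_F^2),\qquad S^2=O(ps^2),\qquad\|KP\|_F^2\le\frac{4s^2}{n-2}.$$

**Proof.** Fewer than $n$ edges have a given length, which gives the first bound. The second is the doubling bound applied to the left ends of the edges of length $d$. For the third, $S=n+2\sum_{1\le h\le p/2}r(h)$, and
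$$\Big(\sum_{1\le h\le p/2}r(h)\Big)^2\le p\sum_{1\le h\le p/2}\big[r(h)\{r(h)-1\}+r(h)\big]\le p\,n_2(4\mathcal E+1).$$

Let $z_i$ be the indicator vector of the edges containing $i$. The Gram matrix of the $z_i$ is $(n-2)I+\mathbf 1\mathbf 1^\top$. Therefore, in the positive semidefinite order,
$$P\preceq\frac1{n-2}\sum_iz_iz_i^\top.\tag{A.4}$$
Columns of $K$ belonging to different lengths are orthogonal, and at most two edges at $i$ have the same length. Hence $|Kz_i|^2\le2\sum_{e\ni i}\sum_fK_{ef}^2$. Summing over $i$ proves the last bound. $\square$

**Lemma 4.** *For the stratified design with $L>2m$,*
$$E\sum_{e\ne f}|K^x_{ef}|=O(n^2p/L^2).$$
*The same bound holds for $K$. In particular, $E\mathcal E\to0$ if $n=o(M/\sqrt p)$.*

**Proof.** Take distinct edges $e=\{i<j\}$ and $f=\{i'<j'\}$, of lengths $d,d'$, with $K^x_{ef}\neq0$. Consecutive starts differ by more than $L$, while $|d-d'|\le2m$. It follows that
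$$i\ne i',\qquad j\ne j',\qquad|i-i'|\le2p/L,\qquad|(j'-j)-(i'-i)|\le1.$$
There are $O(n^2p/L)$ such choices of indices.

By Lemma 2, $|K^x_{ef}|\le\bar\gamma(d'-d)$, where $\bar\gamma(k)=\sum_h|\gamma(h)\gamma(h+k)|$ has bounded sum. The variable $U_{\max(j,j')}$ occurs exactly once in $d'-d$. Thus $d'-d$ takes each value with probability at most $1/L$, and $E|K^x_{ef}|=O(1/L)$. The matrix $K$ is the case $m=0$. $\square$

### A.2. Approximation of the statistic

**Lemma 5.** *Let $m=0$ or $m=\lceil\log^2p\rceil$. Let $Q$ be a nonrandom symmetric matrix with $Q_{uv}=0$ for $|u-v|\le m^2$, $\|Q\|_F=O(1)$ and $\operatorname{tr}Q^4=O(p^{-1/2})$. Then $Z=\sum_{u<v}Q_{uv}y_uy_v$ satisfies*
$$Ee^{i\tau Z}-e^{-\tau^2\operatorname{Var}(Z)/2}\to0\qquad\text{for every real }\tau.$$

**Proof.** By (A.2), the variance of any form with this support is $O(\|Q\|_F^2)$, since the autocovariance matrix has bounded operator norm. We may assume that $\operatorname{Var}Z$ converges to a positive limit.

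If $m>0$, divide time periodically into blocks of length $m^2$ and gaps of length $m$. For some phase, the rows in the gaps carry at most a fraction $1/(m+1)$ of $\|Q\|_F^2$. Deleting these rows and columns changes $Z$ by $o(1)$ in $L^2$ and does not increase $\operatorname{tr}Q^4$. If $m=0$, take single points as blocks.

Now $Z=\sum_{k<l}Z_{kl}$, where $Z_{kl}=\mathbf y_k^\top Q_{[kl]}\mathbf y_l$ and the blocks $\mathbf y_k$ are independent and centered. The theorem of de Jong [5, Proposition 3.2] states that such a sum is asymptotically normal if
$$\sum EZ_{kl}^4,\qquad\sum EZ_{kl}^2Z_{kl'}^2,\qquad\sum EZ_{kl}Z_{lk'}Z_{k'l'}Z_{l'k},$$
taken over distinct indices, are all $o((\operatorname{Var}Z)^2)$. The first two sums are
$$\lesssim\sum_k\Big(\sum_l\|Q_{[kl]}\|_F^2\Big)^2\lesssim\sum_u\{(Q^2)_{uu}\}^2\le\operatorname{tr}Q^4.$$
Let $\Sigma$ be the block diagonal covariance matrix of the retained variables. The third sum equals $\operatorname{tr}(\Sigma^{1/2}Q\Sigma^{1/2})^4=O(\operatorname{tr}Q^4)$, minus the terms of this trace with $k=k'$ or $l=l'$. Those terms obey the displayed bound. Thus all three sums tend to zero. $\square$

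We apply this to independent series in two settings.

- **(W)** $m=0$ and the starts are distinct, so that $K^x=K^y=K$.
- **(D)** $m=\lceil\log^2p\rceil$, all lengths exceed $m^2$, and $\sum_{e\ne f}(K_{ef}+|K^x_{ef}|+|K^y_{ef}|)=o(n^2)$.

In both settings all edges are long, $K^x$ has a constant diagonal $v_x$ with $1\le v_x=O(1)$, and $\|K^x\|_F=O(s)$. If $n\to\infty$, then also $\|K^xP\|_F=o(s)$. In (W) this is Lemma 3. In (D) it follows from $\|K^x-v_xI\|_F=o(n)$ and $\|P\|_F=\sqrt n$. The same statements hold for $y$.

**Lemma 6.** *Assume (W) or (D).*

(i) *If $n$ is constant and $K^x\to K^\infty$, then $-\sqrt2\,\Pi a$ converges in law to $N(0,\Pi K^\infty\Pi)$.*

(ii) *If $n\to\infty$, then*
$$\mathcal T_n=\sqrt{\frac{1+\mathcal E}{v_xv_y}}\left\{\frac{\langle C,D\rangle}s+o_P(1)\right\}.$$
*Moreover, with $V=C^\top K^yC/s^2$, we have $Ee^{i\tau\langle C,D\rangle/s}-Ee^{-\tau^2V/2}\to0$ for every real $\tau$.*

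**Proof.** (i) A fixed linear combination of the $C_e$ is a quadratic form whose matrix has Frobenius norm $O(1)$. Each row has boundedly many nonzero entries, all $O(p^{-1/2})$, so the operator norm is $O(p^{-1/2})$. Lemma 5 applies. Since $R^x\to0$ in probability, (A.3) gives the claim.

(ii) *The numerator.* Lemmas 2 and 3 give $\|\Gamma(R^x)\|_F\lesssim s/\sqrt p$, and likewise for $R^y$. Apply (A.1) with $O=\Pi$ to the three terms containing a remainder, and with $O=P$ to $\langle C,PD\rangle$. This gives
$$2\langle\Pi a,\Pi b\rangle=\langle C,D\rangle+o_P(s),\qquad\langle C,D\rangle=O_P(s).$$

*The denominator.* We have $E|C|^2=v_xn_2$ and
$$\operatorname{Var}|C|^2=2\|K^x\|_F^2+O(n^4p^{-1/2})=o(n^4).$$
Also $E|PC|^2\le\sqrt n\,\|K^xP\|_F=o(n^2)$ and $E|R^x|^2=o(n^2)$. Hence $2|\Pi a|^2=v_xn_2(1+o_P(1))$, and similarly for $b$. Consequently $\mathcal R_n^*=O_P(s/n^2)=o_P(1)$, and the expansion of $\mathcal T_n$ follows.

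*Conditional normality.* Say that $e=\{i,j\}$ *covers* $\{u,v\}$ if $\{u,v\}=\{t_i+k,t_j+k\}$ for some $0\le k<p$. Then
$$\langle C,D\rangle=\sum_{u<v}Q_{uv}y_uy_v,\qquad Q_{uv}=p^{-1/2}\sum_{e\text{ covers }\{u,v\}}C_e.$$
The conditional variance given $x$ is $s^2V$, and $E\|Q\|_F^2=2\operatorname{tr}(KK^x)=O(s^2)$.

Let $W_{uv}$ be the number of edges covering $\{u,v\}$, and put $\kappa_u=\sum_vW_{uv}^2$. Two edges $e,f$ covering a common pair have $K_{ef}>0$. They cover at most $p$ common pairs, and at most two of these contain $u$. Therefore
$$\kappa_u\le2\Lambda,\qquad\|W\|_F^2=\sum_u\kappa_u\le2p\Lambda,\qquad\sum_u\kappa_u^2\le4p\Lambda^2.$$

Expand $E\operatorname{tr}Q^4$ over cycles $u_1,u_2,u_3,u_4$, and write each fourth moment of $C$ as a cumulant plus three pairings. The cumulants contribute $\lesssim p^{-3}\operatorname{tr}W^4\le4\Lambda^2/p$.

Put $d_k=u_{k+1}-u_k$ cyclically, so that $\sum_kd_k=0$. A pairing vanishes unless the $|d_k|$ agree in pairs to within $2m$. In that case one of
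$$u_3-u_1,\qquad u_2-u_4,\qquad u_2-u_1+u_4-u_3$$
equals some $h$ with $|h|\le2m$. For each case and each $h$, we claim that
$$\sum W_{u_1u_2}W_{u_2u_3}W_{u_3u_4}W_{u_4u_1}\le\sum_u\kappa_u^2.$$
In the first two cases the sum is $\sum_u\{(W^2)_{u,u+h}\}^2\le\sum_u\kappa_u\kappa_{u+h}$. In the third, bound the product by $\frac12(W_{u_1u_2}^2W_{u_1u_4}^2+W_{u_3u_2}^2W_{u_3u_4}^2)$ and use that three vertices determine the fourth.

Altogether $E\operatorname{tr}Q^4\lesssim\Lambda^2/p\lesssim s^4/p$. Thus $\|Q/s\|_F=O_P(1)$, and $\operatorname{tr}(Q/s)^4\le p^{-1/2}$ with probability tending to one. Lemma 5 holds for arbitrary sequences of matrices, hence uniformly under its bounds. Applying it to $Q/s$ conditionally on $x$ finishes the proof. $\square$

### A.3. Proof of Theorem 1

We are in setting (W), with $v_x=v_y=1$. It suffices to consider subsequences on which $\mathcal E$ converges in $[0,\infty]$ and $n$ either tends to infinity or is constant. By Lemma 3, $\mathcal E\to\infty$ forces $n\to\infty$.

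*Growing $n$.* Write $V=\sum_dV_d$ according to the blocks $K_d$. Put $\lambda_d=EV_d=\|K_d\|_F^2/s^2$, so that $\sum_d\lambda_d=1$. Lemmas 2 and 3 give $EV_d^2=O(\Lambda_d^2/s^4)=O(\lambda_d^2)$. For $d\ne d'$, only fourth cumulants contribute to $\operatorname{Cov}(V_d,V_{d'})$, which is therefore $O(\lambda_d\lambda_{d'}/p)$. For any set $\mathcal D$ of lengths, it follows that
$$\operatorname{Var}\sum_{d\in\mathcal D}V_d=O\Big(\max_{d\in\mathcal D}\lambda_d+\frac1p\Big).$$
Also $\lambda_d\le\min(n^2,\,n+n_2\mathcal E)/s^2$. If $\mathcal E\to0$ or $\mathcal E\to\infty$, then $V\to1$ in probability, and $\mathcal T_n/\sqrt{1+\mathcal E}$ is asymptotically standard normal by Lemma 6.

Suppose instead that $1+\mathcal E\to\sigma^2\in(1,\infty)$. Since $EV^2=O(1)$, along a further subsequence $V$ converges in law to some $V_\infty$ with $EV_\infty=1$. At most $1/\epsilon$ lengths have $\lambda_d>\epsilon$, and they account for at most $n/\epsilon$ edges. The sum of the remaining $V_d$ has mean at least $(n_2-n/\epsilon)/s^2\to\sigma^{-2}$ and variance $O(\epsilon+1/p)$. Every $V_d$ is nonnegative, so letting $\epsilon\downarrow0$ shows that $\sigma^2V_\infty\ge1$ almost surely.

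By Lemma 6, the size tends to
$$E\Big[1-\Phi\Big(\Phi^{-1}(1-\alpha)\big/\sqrt{\sigma^2V_\infty}\Big)\Big].$$
This exceeds $\alpha$, because $\sigma^2V_\infty$ is at least one and has mean greater than one. We have proved (ii), (iii), and (i) for growing $n$.

*Constant $n$.* Order the starts. Pass to a subsequence on which $K\to K^\infty$ and the pattern of equal lengths is constant. For $i<j<k<l$, let $\mu_1,\mu_2,\mu_3$ be the indicator vectors of the matchings $\{ij,kl\}$, $\{ik,jl\}$ and $\{il,jk\}$. Their differences lie in the range of $\Pi$ and have squared norm four. Writing $q(v)=v^\top K^\infty v$ and noting which lengths can coincide, we get
$$\begin{aligned}
q(\mu_2-\mu_3)&=4+2K^\infty_{ik,jl},\\
q(\mu_1-\mu_3)&=4+2K^\infty_{ij,kl}-2K^\infty_{ij,jk}-2K^\infty_{jk,kl},\\
q(\mu_1-\mu_2)&=4+2K^\infty_{ij,kl}+2K^\infty_{ik,jl}-2K^\infty_{ij,jl}-2K^\infty_{ik,kl}.
\end{aligned}$$
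In particular $\Pi K^\infty\Pi\ne0$. By Lemma 6, $\mathcal R_n^*$ converges in law to $\langle U,U'\rangle$, where $U,U'$ are the directions of independent $N(0,\Pi K^\infty\Pi)$ vectors.

If $\mathcal E\to0$, then $K^\infty=I$. The directions are uniform on the unit sphere of a $\nu$-dimensional space, which gives Student's law with $\nu-1$ degrees of freedom.

Conversely, suppose that the $t$ approximation holds. Then $\|EUU^\top\|_F^2=E\langle U,U'\rangle^2=1/\nu$. Since $EUU^\top$ has trace one, it equals $\Pi/\nu$. In an eigenbasis of $\Pi K^\infty\Pi$, a strictly larger eigenvalue gives a strictly larger $EU_i^2$, as one sees by interchanging the two standard normal coordinates. Hence $\Pi K^\infty\Pi=c\Pi$, and all three displayed quantities equal $4c$.

Suppose that $K^\infty_{ik,jl}>0$. Then $c>1$, and the edges $ij$ and $kl$ have equal lengths, so $K^\infty_{ij,jl}=K^\infty_{ik,kl}=0$. The first and third identities give $K^\infty_{ij,kl}=0$. The second then gives $c\le1$, a contradiction.

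Thus $K^\infty_{ik,jl}=0$ and $c=1$. Monotonicity of $\omega$ gives $K^\infty_{ij,kl}\le K^\infty_{ik,jl}=0$, and the identities force the other four entries to vanish. Any two edges lie within some four indices. Therefore $K^\infty=I$, that is, $\mathcal E\to0$. $\square$

### A.4. Proofs of Lemma 1 and Theorem 2

**Proof of Lemma 1.** For integer $u$, let $A_u$ be the number of starts in $(u,u+H]$. These numbers sum to $nH$, and fewer than $M+H$ of them are nonzero. Hence
$$\frac{n^2H^2}{M+H}\le\sum_uA_u^2=nH+2\sum_{h=1}^{H-1}(H-h)r(h).$$
Use $r\le1+\sqrt{r(r-1)}$ and $H-h\le H\omega(h)$. By the Cauchy–Schwarz inequality, the right side is at most $nH+H^2+2H^{3/2}\sqrt{n_2\mathcal E}$. Divide by $H^2$. $\square$

**Proof of Theorem 2.** Solving the inequality of Lemma 1 for $n$ gives
$$n\le\sqrt{M+H}+(M+H)\Big(\frac1H+\sqrt{\frac{2\mathcal E}H}\Big).$$
Take $H=\min(p,\lceil\epsilon M\rceil)$, which tends to infinity. If $\mathcal E\to0$, then
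$$n\le\sqrt{(1+\epsilon)M+1}+o(\sqrt M+M/\sqrt p)$$
for every $\epsilon>0$. This is (3.1).

If (3.1) fails, choose a subsequence on which $n-\sqrt M\ge\delta(\sqrt M+M/\sqrt p)$ for some $\delta>0$. For each $p$, take a design with distinct starts that minimizes the size. Its energy does not tend to zero, and $n\to\infty$. Theorem 1(ii) proves (ii), since randomizing the design cannot give a smaller size.

Under the hypothesis of (iii), the same inequality with $\epsilon=1$ forces $\mathcal E\to\infty$ for every sequence of designs. Apply Theorem 1(iii) to the designs of smallest and largest size.

For (i), we show that the minimum energy tends to zero. It suffices to treat subsequences on which $M/p\to\infty$ or $M=O(p)$. In the first case $n=o(M/\sqrt p)$, and Lemma 4 applies.

In the second case $n\le(1+o(1))\sqrt M$. For every prime $q$, Singer [14] gives a Sidon set of $q+1$ elements in $\{1,\dots,q^2+q+1\}$. By the prime number theorem, $\{1,\dots,M\}$ contains a Sidon set of at least $(1-o(1))\sqrt M$ elements. If it has at least $n$ elements, take a subset.

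Otherwise $n\sim\sqrt M$, and we add the missing $o(n)$ points one at a time. A new point $t$ creates equal lengths only through equations $t+t'=t''+t'''$ or $2t=t'+t''$, where the primed points are already present. Each solution creates boundedly many pairs of edges of equal length. Averaging over the unused points, we find one that creates $O(n^3/(M-n))=O(n)$ such pairs. At the end there are $o(n^2)$ such pairs, so $\mathcal E\to0$. $\square$

### A.5. Proof of Theorem 3

Put $\mu=pn^2/M$. The assumptions give $n^2/M\to\infty$ and $n=o(\mu)$. For an edge $e$ of length $d$, define
$$w_e=2\sqrt p\,\big\{1-\sqrt{1-\gamma(d)}\big\}.$$
This vanishes on long edges, and it is the same for both series. By (A.3),
$$-\sqrt2\,\Pi a=\Pi(w+\xi),\qquad-\sqrt2\,\Pi b=\Pi(w+\eta),$$
where $\xi=C+R^x-w$ and $\eta=D+R^y-w$ are independent given the design.

Every coordinate satisfies $E\xi_e^2=O(1)$. For long edges this is Lemma 2. For the others, $Ea_e^2=2p\{1-\gamma(d)\}$ and $\operatorname{Var}a_e^2=O(p)$, so $a_e-(Ea_e^2)^{1/2}$ is bounded in $L^2$. The decomposition in Lemma 2 then gives the claim.

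*The common term.* Fix a length $d\ge0$ in case (a), or $d\ge1$ in case (b). An edge has this length with probability $\pi_d\asymp1/M$. Two disjoint edges both have it with probability $(1+o(1))\pi_d^2$, and two adjacent edges with probability $O(M^{-2})$. By Chebyshev's inequality, the number of such edges is $n_2\pi_d(1+o_P(1))$.

In either case, $\gamma(d)\ne0$ for some admissible $d$. Hence $|w|^2\asymp\mu$ with probability tending to one. By (A.4),
$$E|Pw|^2=O\{p(n/M+n^2/M^2)\}=o(\mu).$$
Thus also $|\Pi w|^2\asymp\mu$ with probability tending to one.

*The noise.* Consider ordered pairs of distinct edges whose lengths differ by at most $2m$ and whose left ends are near. Separating adjacent from disjoint pairs, their expected number is
$$O\big\{n^3/M+n^4\min(p,M)/M^2\big\}.\tag{A.5}$$
On long edges, therefore, $E\|K^x\|_F^2=O(n^2+n\mu/p+\mu^2/p)=o(\mu^2)$. Also $ES/p=O(n/p+n^2/M)=o(\mu)$. By Lemma 2, the restriction of $\xi$ to long edges has a second moment matrix of Frobenius norm $o_P(\mu)$.

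There are $O_P(n^2/M)$ other edges, so the restriction to them has a second moment matrix of trace $o_P(\mu)$. Since $\Gamma(\xi'+\xi'')\preceq2\Gamma(\xi')+2\Gamma(\xi'')$, we obtain $\|\Gamma(\xi)\|_F=o_P(\mu)$. The same holds for $\eta$.

Now (A.1), applied given the design, yields
$$2\langle\Pi a,\Pi b\rangle=|\Pi w|^2+o_P(\mu),\qquad\text{while}\qquad|\Pi a|\,|\Pi b|=O_P(\mu+n^2).$$
Finally, $n\mu/(\mu+n^2)\to\infty$, and $\mathcal T_n\ge\sqrt{\nu-1}\,\mathcal R_n^*$ whenever $\mathcal R_n^*\ge0$. $\square$

### A.6. Proof of Theorem 4

Let $m=\lceil\log^2p\rceil$. First replace $x_t$ by $E(x_t\mid\varepsilon_t,\dots,\varepsilon_{t-m})$, and treat $y$ likewise. The new series are $m$-dependent and have bounded eighth moments. Their autocovariances vanish beyond lag $m$ and differ by $O(\rho^m)$ from the original ones, which decay geometrically. After standardization they satisfy the assumptions of A.1.

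Since $L/\sqrt p\to\infty$, all lengths eventually exceed $m^2$. By Lemma 4, the sum in (D) is $o_P(n^2)$. Conditioning on the design and passing to subsequences, we may assume (D), and that $v_x$ and $v_y$ converge.

If $n$ is constant, Lemma 6(i) gives independent spherical Gaussian limits, and hence the Student limit. If $n\to\infty$, then $\mathcal E\to0$ and
$$E\big|C^\top(K^y-v_yI)C\big|\le v_x\sum_{e\ne f}|K^y_{ef}|=o(n^2).$$
Together with $|C|^2=v_xn_2(1+o_P(1))$, this gives $V-v_xv_y\to0$ in probability. By Lemma 6(ii), $\mathcal T_n$ is asymptotically standard normal.

It remains to undo the replacement. Since $n\le N\le p^{O(1)}$, it changes the vectors $a$ and $b$ by $O_P(n\sqrt p\,\rho^m)$, which is $o_P(p^{-A})$ for every $A$. For the truncated series, the reciprocals of $|\Pi a|$, $|\Pi b|$ and $1-|\mathcal R_n^*|$ are bounded in probability. Hence $\mathcal T_n$ changes by $o_P(1)$. $\square$

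### A.7. Proof of Theorem 5

(i) The size tends to $\alpha$ by Lemma 4 and Theorem 1. Since $M\sim N$, the assertion on the existence of $n$ is immediate.

Take any sequence of alternatives, and increase $\Delta$ so that $\Delta=\sum_h\theta(h)^2\le1$. Then $n\to\infty$. With probability tending to one $\mathcal E\le1$, and we condition on such a design. Put $k=1+p/L$, so that $k=O(\sqrt p)$ and $k=o(n)$. Each start has $O(k)$ starts within distance $4p$. The pair $\mathbf Z_i=(\mathbf X_i,\mathbf Y_i)$ is independent of any collection of pairs whose starts are not near $t_i$.

Write $\xi=C+R^x$, $\eta=D+R^y$ and $\xi_e\eta_e=C_eD_e+G_e$. All moments of Gaussian quadratic polynomials are comparable, so the proof of Lemma 2 gives $E(R^x_e)^4=O(p^{-2})$. Hence $EG_e^2=O(1/p)$.

*Centering.* Lemma 3 gives $E|PC|^2\le\sqrt n\,\|KP\|_F=O(n)$. Next, $ER^x_{ij}R^x_{il}=0$ unless $|t_j-t_l|\le4p$, so (A.4) gives $E|PR^x|^2=O(nk/p)$. The same bounds hold for $y$. Therefore
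$$2\langle\Pi a,\Pi b\rangle=\langle\xi,\eta\rangle+O_P(n).\tag{A.6}$$

*The mean.* Let $(\mathbf X,\mathbf Y)$ and $(\mathbf X',\mathbf Y')$ be independent copies of $\mathbf Z_1$, and put $\Theta=E\mathbf X\mathbf Y^\top$. Then
$$\|\Theta\|_F^2/p=\sum_h\omega(h)\theta(h)^2\in[\Delta/2,\Delta].$$
Both $\xi_e$ and $\eta_e$ are given by the same kernel $f$, which is invariant under a common orthogonal transformation of its arguments. In computations with these two independent copies, we may thus assume that $\Theta$ is diagonal with entries in $[0,1]$.

Expand $f$ in orthonormal Hermite polynomials. By Mehler's formula, $Ef(\mathbf X,\mathbf X')f(\mathbf Y,\mathbf Y')$ is a sum of squared coefficients multiplied by monomials in the entries of $\Theta$. All terms are nonnegative. By invariance, the bilinear part of $f$ is $(1+\beta)\langle\mathbf X,\mathbf X'\rangle/\sqrt p$, and $\beta=O(p^{-1/2})$ by Lemma 2. Hence $E\xi_e\eta_e\ge(1+\beta)^2\Delta/2$ whenever the two starts of $e$ are not near.

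Each of the other $O(nk)$ edges, of length $d$ say, satisfies
$$|EC_eD_e|=\Big|\sum_h\omega(h)\{\theta(h)^2+\theta(h+d)\theta(h-d)\}\Big|\le2\Delta,\qquad|EG_e|=O(p^{-1/2}).$$
Consequently
$$E\langle\xi,\eta\rangle\ge(1/2-o(1))\,n_2\Delta-O(n).\tag{A.7}$$

*The variance.* Let $F_e$ stand for $C_eD_e$ or for $G_e$. For two edges $e,e'$, join those of their four starts that are near.

There are $O(n^2k^2)=O(n^2p)$ pairs of edges for which this graph has at most two components. For $F=G$, they contribute $O(n^2)$ to $\operatorname{Var}\sum_eF_e$. For $F=CD$, put $J=ECD^\top$. Then
$$\operatorname{Cov}(C_eD_e,C_{e'}D_{e'})=K_{ee'}^2+J_{ee'}J_{e'e}+O(1/p).$$
The error is a fourth cumulant of Gaussian quadratic forms, and hence a bounded sum of traces of fourfold products. It is $O(1/p)$ because the forms have Frobenius norm $O(1)$ and operator norm $O(p^{-1/2})$, while the covariance matrix of $(x,y)$ has operator norm at most two. The covariance matrices of $(C,D)$ and $(C,-D)$ have nonnegative trace inner product, which gives $\|J\|_F\le\|K\|_F$. The contribution is again $O(n^2)$.

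If the graph has at least three components, the covariance vanishes unless its only link joins a start of $e$ to a start of $e'$. There are $O(n^3k)$ such pairs. Each covariance is at most $\operatorname{Var}(E'F)$ in absolute value, where $F$ is evaluated at the two independent copies and $E'$ integrates out $(\mathbf X',\mathbf Y')$. We show that this variance is $O(\Delta/p)$, term by term.

- For $CD$, the conditional expectation is $\mathbf X^\top\Theta\mathbf Y/p$. Its variance is at most $2\|\Theta\|_F^2/p^2\le2\Delta/p$.
- For $R^xD$, it is $\psi^\top\Theta\mathbf Y/\sqrt p$, where $\psi=E'\{R(\mathbf X,\mathbf X')\mathbf X'\}$. By invariance $\psi$ is parallel to $\mathbf X$, and by Bessel's inequality $|\psi|^2\le E'R^2$. Hölder's inequality bounds the second moment by
$$p^{-1}\,\big\||\psi|\big\|_{L^4}^2\,\big\||\mathbf X|^{-1}\big\|_{L^8}^2\,\big\|\mathbf X^\top\Theta\mathbf Y\big\|_{L^8}^2=O\{p^{-3}(p^2\Delta^2+p\Delta)\}=O(\Delta/p).$$
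The term $CR^y$ is symmetric.
- For $R^xR^y$, Mehler's formula bounds the absolute conditional expectation by $\|\Theta\|_{op}\{E'(R^x)^2\,E'(R^y)^2\}^{1/2}$. Its second moment is $O(\|\Theta\|_F^2/p^2)=O(\Delta/p)$.

Thus $\operatorname{Var}\langle\xi,\eta\rangle=O(n^2+n^3\Delta)=o(n^4\Delta^2)$. By (A.6) and (A.7), $\langle\Pi a,\Pi b\rangle\ge cn^2\Delta$ with probability tending to one, for some $c>0$. Since $|\Pi a||\Pi b|=O_P(n^2)$ and $n\Delta\to\infty$, we conclude that $\mathcal T_n\to\infty$ in probability.

(ii) Let $q=\lfloor p/2\rfloor$. Put $\theta(h)=\epsilon_h\sqrt{\Delta/q}$ for $1\le h\le q$, with independent random signs $\epsilon_h$, and $\theta(h)=0$ otherwise. By the Salem–Zygmund bound [12], there is a constant $c$ such that the event
$$B=\Big\{\sup_\lambda\Big|\sum_h\theta(h)e^{ih\lambda}\Big|\le c\sqrt{\Delta\log p}\Big\}$$
has probability tending to one. The bound in $B$ tends to zero, so on $B$ the sequence $\theta$ defines a member of $\mathcal G(\Delta)$. Its $N\times N$ cross-covariance matrix $\Xi$ satisfies $\|\Xi\|_{op}\le c\sqrt{\Delta\log p}$ and $\|\Xi\|_F^2\le N\Delta$.

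Let $\ell,\ell'$ be the likelihood ratios of two such alternatives with respect to $\theta=0$. Gaussian integration gives, for large $p$,
$$E_0\ell\ell'=\det(I-\Xi\Xi'^\top)^{-1}\le\exp\big\{\operatorname{tr}(\Xi\Xi'^\top)+\|\Xi\Xi'^\top\|_F^2\big\}.$$
The second term in the exponent is $O(N\Delta^2\log p)=o(1)$. The first is $(\Delta/q)\sum_h(N-h)\epsilon_h\epsilon_h'$.

Let $\bar\ell$ be the average of $\ell$ over the signs, conditionally on $B$. Then
$$E_0\bar\ell^{\,2}\le\Pr(B)^{-2}\exp\{N^2\Delta^2/(2q)+o(1)\}\to1.$$
The total variation distance between this mixture and the null law tends to zero, which proves (ii). $\square$
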